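# A Short Proof of the Asymptotic IMSE Formulas for Averaging Series Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen (2013) calculated the limits of the optimal asymptotic integrated mean squared error (IMSE) of three series estimators: the best single model, the best average with non-negative weights, and the best average with unrestricted weights. His results assume that the variance increments converge to a positive constant, that the approximation error falls in steps of fixed length at a power or exponential rate, and that the largest model grows faster than the optimal one. We give a short proof of all six limits under the same conditions. The optimal averaging criteria are exact mixtures of model selection criteria, so the limits follow from one scalar minimization and the bounded convergence theorem.

## 1 Introduction

A series regression can be estimated by choosing one order of approximation or by averaging over many orders. Hansen (2013) measured the asymptotic gain from averaging. His main result (his Theorem 2) gives the exact constants for selection, constrained averaging and unconstrained averaging under power law decay of the approximation error. His Theorem 3 does the same for exponential decay.

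The original proof treats the six limits one at a time. For the four averaging limits it solves for the optimal weights and bounds the resulting sums above and below by integrals, using the mean value theorem. It then evaluates these integrals separately for each type of decay.

This paper takes a shorter route. We show that optimal averaging has the same criterion value as optimal selection with a random price on variance, averaged over that price. It is therefore enough to understand selection, which comes down to minimizing $\phi(u)+xu$ over a scalar $u$. No sum has to be approximated by an integral, and no formula for the optimal weights is needed. The two types of decay share one argument. Its only non-trivial integral is a beta integral, which explains the gamma functions in Hansen's constants. The proof is self-contained.

The gain from averaging nested models has also been studied by Peng and Yang (2022) and by Xu and Zhang (2025). The latter evaluate a polynomial example with beta functions, in a fixed design with monotone signal-to-noise ratios. Without monotonicity, Peng (2023) expresses the optimal averaging risk by pooling models into blocks, and Cui and Yang (2026) show that one pooled partition represents both the selection and the averaging risk. Chen, Klusowski and Tan (2023) find a related connection for data-dependent weights. Our argument does not require a partition.

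The mixture idea is borrowed from the theory of scoring rules. Schervish (1989) writes quadratic loss as a mixture of threshold losses. Hernández-Orallo, Flach and Ferri (2011, Corollary 15) show that the area under a classifier's optimal cost curve is its refinement loss, and our identity (4) is a regression version of that fact. Jordan, Mühlemann and Ziegel (2019) solve isotonic regression one threshold at a time. The cumulative weight formula (8) is Hansen's. Our contribution is the use of the mixture to derive the averaging limits from selection limits.

## 2 Series Regression

Let $(y_i,z_i)$, $i=1,\dots,n$, be iid, with regression function $g(z)=\mathbb{E}(y_i\mid z_i=z)$ and conditional variance $\sigma_i^2$. Model $m$ regresses $y_i$ on the vector $X_{mi}$ of the first $m$ basis functions of $z_i$. The candidates are $m=0,1,\dots,M_n$, where model $0$ has no regressors.

Two sequences summarize the problem. The approximation error $\phi_m$ is the mean squared residual from the population projection of $g(z_i)$ on $X_{mi}$. The variance component is
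$$v_m=\operatorname{tr}\left(Q_m^{-1}\Omega_m\right),\qquad Q_m=\mathbb{E}(X_{mi}X_{mi}'),\qquad \Omega_m=\mathbb{E}(X_{mi}X_{mi}'\sigma_i^2),$$
with $v_0=0$. Write $\Delta\phi_m=\phi_{m-1}-\phi_m$ and $\Delta v_m=v_m-v_{m-1}$.

**Assumption 1** *The numbers $\phi_m$ and $v_m$ are finite and non-negative, $\phi_m$ is non-increasing, and $v_m$ is non-decreasing with $v_0=0$.*

**Assumption 2** *$\Delta v_m\to v\in(0,\infty)$ as $m\to\infty$.*

Assumption 2 is Hansen's. Assumption 1 is implied by his Assumption 1, under which $g$ and $\sigma_i^2$ are bounded and each $Q_m$ is invertible. Indeed $\phi_0=\mathbb{E}g(z_i)^2<\infty$, and projection errors fall as regressors are added. Also, $v_m$ is unchanged if the basis is replaced by its Gram–Schmidt orthonormalization $\psi_1,\psi_2,\dots$, so $\Delta v_m=\mathbb{E}(\psi_m(z_i)^2\sigma_i^2)\in[0,\infty)$.

## 3 Integrated Mean Squared Error

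For weights $w=(w_0,\dots,w_{M_n})$ summing to one, the asymptotic IMSE of the weighted average of the least-squares estimators is defined as
$$I_n(w)=\sum_{k=0}^{M_n}\sum_{\ell=0}^{M_n}w_kw_\ell\left(\phi_{\max(k,\ell)}+\frac{v_{\min(k,\ell)}}{n}\right).\tag{1}$$
This is equation (9) of Hansen (2013), written symmetrically. Let $\mathcal{W}_n$ be the unit simplex. The quantities of interest are
$$I_n^1=\min_{0\le m\le M_n}\left(\phi_m+\frac{v_m}{n}\right),\qquad I_n^2=\inf_{w\in\mathcal{W}_n}I_n(w),\qquad I_n^3=\inf_{w:\ \sum_m w_m=1}I_n(w).$$

Hansen's Theorems 2 and 3 are statements about these three numbers, as are ours. Under further regularity conditions, Hansen (2015) shows that (1) approximates the finite sample IMSE uniformly on $\mathcal{W}_n$. That result motivates the criterion. We neither use it nor extend it to negative weights.

## 4 Averaging as a Mixture

For $\lambda>0$ define
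$$S_n(\lambda)=\min_{0\le m\le M_n}(\phi_m+\lambda v_m),\tag{2}$$
$$T_n(\lambda)=\phi_{M_n}+\sum_{m=1}^{M_n}\min(\Delta\phi_m,\lambda\Delta v_m).\tag{3}$$
Both are values of selection problems in which a unit of variance has price $\lambda$. In (2) we choose among the nested models, so $I_n^1=S_n(1/n)$. In (3) each orthogonalized regressor is kept or dropped individually.

**Theorem 1** *Under Assumption 1, for every $n$,*
$$I_n^2=2\int_0^1 t\,S_n\!\left(\frac{1-t}{tn}\right)dt\tag{4}$$
*and*
$$I_n^3=2\int_0^1 t\,T_n\!\left(\frac{1-t}{tn}\right)dt.\tag{5}$$

Theorem 1 shows that non-negative weights correspond to nested selection, and unrestricted weights to subset selection.

The theorem places no monotonicity condition on $\Delta\phi_m/\Delta v_m$, which removes a delicate point in the original proof. Equation (24) of Hansen (2013) minimizes over the cumulative weights one at a time, although the simplex requires them to be ordered. Assumption 2 does not guarantee that these minimizers are ordered. They are not, for example, under smooth power law decay with $\Delta v_m=1+(-1)^m/(2\sqrt m)$. The issue does not arise in (4), and Hansen's limits are correct as stated.

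## 5 Power Law Decay

**Assumption 3**

1. *For some $A>0$, $\alpha>0$ and positive integer $d$, $\phi_m=\phi(\lfloor m/d\rfloor)$ for all sufficiently large $m$, where $\phi(u)=Au^{-\alpha}$.*
2. *$n/M_n^{1+\alpha}\to0$.*

This is Hansen's Assumption 3, except that finitely many initial $\phi_m$ are left unspecified. Some such convention is needed, since $\phi(0)$ is infinite. The remaining theorems are numbered as in his paper.

**Theorem 2** *Under Assumptions 1–3,*
$$\lim_{n\to\infty}n^{\alpha/(1+\alpha)}I_n^1=\left(\frac{dv}{\alpha}\right)^{\alpha/(1+\alpha)}A^{1/(1+\alpha)}(1+\alpha),$$
$$\lim_{n\to\infty}n^{\alpha/(1+\alpha)}I_n^2=(A\alpha)^{1/(1+\alpha)}(dv)^{\alpha/(1+\alpha)}\,\frac{\Gamma\left(\frac{1}{1+\alpha}\right)\Gamma\left(\frac{\alpha}{1+\alpha}\right)}{1+\alpha},$$
*and*
$$\lim_{n\to\infty}n^{\alpha/(1+\alpha)}I_n^3=(A\alpha)^{1/(1+\alpha)}v^{\alpha/(1+\alpha)}\,\frac{\Gamma\left(\frac{1}{1+\alpha}\right)\Gamma\left(\frac{\alpha}{1+\alpha}\right)}{1+\alpha}.$$

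The role of $d$ is visible in (2) and (3). To obtain one more drop in the approximation error, nested selection must pay for $d$ regressors, while subset selection pays for one.

**Corollary 1** *Under Assumptions 1–3, with $\gamma=\alpha/(1+\alpha)$,*
$$\lim_{n\to\infty}\frac{I_n^2}{I_n^1}=r(\alpha)=2\int_0^1t^{1-\gamma}(1-t)^\gamma dt,\qquad \lim_{n\to\infty}\frac{I_n^3}{I_n^2}=d^{-\gamma}.$$
*Furthermore $r(\alpha)\ge\pi/4$, with equality only at $\alpha=1$.*

The last statement confirms an observation which Hansen reports without proof.

## 6 Exponential Decay

**Assumption 4**

1. *For some $A>0$, $\beta>0$ and positive integer $d$, $\phi_m=\phi(\lfloor m/d\rfloor)$ for all sufficiently large $m$, where $\phi(u)=A\exp(-\beta u)$.*
2. *$\ln(n)/M_n\to0$.*

**Theorem 3** *Under Assumptions 1, 2 and 4,*
$$\lim_{n\to\infty}\frac{n}{\ln n}I_n^1=\lim_{n\to\infty}\frac{n}{\ln n}I_n^2=\frac{dv}{\beta},\qquad \lim_{n\to\infty}\frac{n}{\ln n}I_n^3=\frac{v}{\beta}.$$

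In the proof this is the case $\gamma=1$. The selection value is then asymptotically linear in the price of variance, and mixing over the price gains nothing.

## 7 Proofs

**Proof of Theorem 1 (4):** Let $U$ and $U'$ be independent and uniform on $(0,1)$. Their maximum $U_+$ has density $2t$, and their minimum $U_-$ has density $2(1-t)$. Take any measurable $m:(0,1)\to\{0,\dots,M_n\}$, and let $w\in\mathcal{W}_n$ be the distribution of $m(U)$. By (1) and Assumption 1,
$$\begin{aligned}
I_n(w)&=\mathbb{E}\left[\min\left(\phi_{m(U)},\phi_{m(U')}\right)+\frac1n\min\left(v_{m(U)},v_{m(U')}\right)\right]\\
&\le\mathbb{E}\left[\phi_{m(U_+)}+\frac1n v_{m(U_-)}\right]\\
&=2\int_0^1\left(t\phi_{m(t)}+\frac{1-t}{n}v_{m(t)}\right)dt,
\end{aligned}\tag{6}$$
with equality if $m$ is non-decreasing. For each $t$, the smallest possible value of the last integrand is
$$\min_{0\le m\le M_n}\left(t\phi_m+\frac{1-t}{n}v_m\right)=t\,S_n\!\left(\frac{1-t}{tn}\right).\tag{7}$$

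Taking $m(t)$ to be the least minimizer in (7) shows that $I_n^2$ is at most the right side of (4). Conversely, any $w\in\mathcal{W}_n$ is the distribution of $m(U)$ when $m$ is its quantile function. This function is non-decreasing, so (6) is an equality and $I_n(w)$ is at least the right side of (4). ■

**Proof of Theorem 1 (5):** Substitute
$$\phi_{\max(k,\ell)}=\phi_{M_n}+\sum_{m=1}^{M_n}\Delta\phi_m\mathbf 1\{k<m,\ \ell<m\},\qquad v_{\min(k,\ell)}=\sum_{m=1}^{M_n}\Delta v_m\mathbf 1\{k\ge m,\ \ell\ge m\}$$
into (1). With $c_m=w_0+\dots+w_m$, this gives
$$I_n(w)=\phi_{M_n}+\sum_{m=1}^{M_n}\left(c_{m-1}^2\Delta\phi_m+(1-c_{m-1})^2\frac{\Delta v_m}{n}\right).\tag{8}$$
When the weights are unrestricted, $c_0,\dots,c_{M_n-1}$ are free real numbers. For $a,b\ge0$, reading $0/0$ as $0$,
$$\min_c\left(c^2a+(1-c)^2b\right)=\frac{ab}{a+b}=2\int_0^1\min\left(ta,(1-t)b\right)dt,$$
since the region under the integrand is a triangle with base $1$ and height $ab/(a+b)$. Apply this to each summand in (8), and write $\phi_{M_n}=2\int_0^1t\phi_{M_n}dt$. ■

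The decay assumptions enter through the scalar problem
$$F(x)=\inf_{u>0}\left(\phi(u)+xu\right).$$
In both cases $\phi$ is convex and decreasing. For small $x>0$, the first-order condition gives the minimizer $u(x)$ and the value in the following table, which also defines $\gamma$, $\rho_n$ and $K$.

| | Assumption 3 | Assumption 4 |
|---|---|---|
| $u(x)$ | $(A\alpha/x)^{1/(1+\alpha)}$ | $\beta^{-1}\ln(A\beta/x)$ |
| $F(x)$ | $(1+\alpha)A^{1/(1+\alpha)}(x/\alpha)^{\alpha/(1+\alpha)}$ | $(x/\beta)\left(1+\ln(A\beta/x)\right)$ |
| $\gamma$ | $\alpha/(1+\alpha)$ | $1$ |
| $\rho_n$ | $n^{-\gamma}$ | $\ln(n)/n$ |
| $K$ | $(1+\alpha)A^{1-\gamma}\alpha^{-\gamma}$ | $1/\beta$ |

Under either assumption, for each fixed $c>0$,
$$\frac{F(c/n)}{\rho_n}\to Kc^\gamma,\qquad n\rho_n\to\infty,\qquad u(c/n)\to\infty,\qquad \frac{u(c/n)}{M_n}\to0.\tag{9}$$

**Lemma 1** *Under Assumptions 1, 2 and either 3 or 4, for each fixed $s>0$,*
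$$\frac{S_n(s/n)}{\rho_n}\to K(dvs)^\gamma,\qquad \frac{T_n(s/n)}{\rho_n}\to K(vs)^\gamma.$$

**Proof of Lemma 1:** Fix $\varepsilon\in(0,1)$. Choose an integer $N\ge1$ such that $\phi_m=\phi(\lfloor m/d\rfloor)$ and $|\Delta v_m-v|\le\varepsilon v$ for all $m\ge dN$. Set $\lambda=s/n$ and $J=\lfloor M_n/d\rfloor$, and take $n$ large enough that $J>N$.

Let $\tilde S_n$ and $\tilde T_n$ be (2) and (3) with $\Delta v_m$ replaced by $0$ for $m\le dN$ and by $v$ for $m>dN$. Termwise comparison gives
$$(1-\varepsilon)\tilde S_n(\lambda)\le S_n(\lambda)\le(1+\varepsilon)\tilde S_n(\lambda)+\lambda v_{dN},\tag{10}$$
and the same inequalities hold with $T$ in place of $S$.

Both modified values can be written in terms of
$$G_n(x)=\min_{N\le j\le J}\left(\phi(j)+x(j-N)\right).$$
The first $dN$ regressors now cost nothing, and afterwards $\phi_m$ falls only at multiples of $d$. Hence
$$\tilde S_n(\lambda)=G_n(dv\lambda),\qquad \tilde T_n(\lambda)=\phi(J)+\sum_{i=N+1}^J\min\left(\phi(i-1)-\phi(i),\,v\lambda\right)=G_n(v\lambda).$$
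For the last equality, note that $\phi(j)+v\lambda(j-N)$ is what we obtain by taking the second argument of the minimum for $i\le j$ and the first for $i>j$. By convexity $\phi(i-1)-\phi(i)$ is non-increasing, so some $j$ makes the smaller choice for every $i$.

Now let $x=c/n$ with $c>0$ fixed. By (9), the integer $\lceil u(x)\rceil$ lies in $[N,J]$ for large $n$. The definition of $F$ gives the lower bound in
$$F(x)-Nx\le G_n(x)\le F(x),$$
and the choice $j=\lceil u(x)\rceil$ gives the upper bound, because $\phi(j)\le\phi(u(x))$ and $j-N\le u(x)$. Thus $G_n(c/n)/\rho_n\to Kc^\gamma$ by (9). Take $c=dvs$ for $S_n$ and $c=vs$ for $T_n$. Divide (10) by $\rho_n$, let $n\to\infty$, and then let $\varepsilon\to0$. ■

(The argument for $S_n$ also works with $M_n=J=\infty$, so the limit of $I_n^1$ is the same if its minimum is taken over all $m\ge0$.)

**Proof of Theorems 2 and 3:** Lemma 1 with $s=1$ gives $I_n^1/\rho_n\to K(dv)^\gamma$.

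Since $t$ and $1-t$ are at most one, (2) and (3) imply
$$0\le t\,S_n\!\left(\frac{1-t}{tn}\right)\le S_n(1/n),\qquad 0\le t\,T_n\!\left(\frac{1-t}{tn}\right)\le T_n(1/n).$$
By Lemma 1 both upper bounds are $O(\rho_n)$. We may therefore divide (4) and (5) by $\rho_n$ and apply the bounded convergence theorem, using Lemma 1 at $s=(1-t)/t$. This yields
$$\frac{I_n^2}{\rho_n}\to K(dv)^\gamma R,\qquad \frac{I_n^3}{\rho_n}\to Kv^\gamma R,\tag{11}$$
where
$$R=2\int_0^1t^{1-\gamma}(1-t)^\gamma dt=\Gamma(2-\gamma)\Gamma(1+\gamma).$$

Under Assumption 3, $R=\alpha(1+\alpha)^{-2}\,\Gamma(1-\gamma)\Gamma(\gamma)$, so
$$KR=(A\alpha)^{1/(1+\alpha)}\,\frac{\Gamma(1-\gamma)\Gamma(\gamma)}{1+\alpha},$$
which gives Theorem 2. Under Assumption 4, $\gamma=R=1$ and $K=1/\beta$, which gives Theorem 3. ■

**Proof of Corollary 1:** The two ratios follow from (11) and the limit of $I_n^1/\rho_n$. By symmetry and the arithmetic-geometric mean inequality,
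$$r(\alpha)=\int_0^1\left(t^{1-\gamma}(1-t)^\gamma+t^\gamma(1-t)^{1-\gamma}\right)dt\ge2\int_0^1\sqrt{t(1-t)}\,dt=\frac{\pi}{4}.$$
Equality holds exactly when $\gamma=1/2$, that is, when $\alpha=1$. ■
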